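# Chattering in impulsive fishery resource transport: optimal weight-based strategies exist for three dates but need not exist for four

Claude

*Autonomous unpublished manuscript*

Running title: Chattering in fishery resource transport

**Abstract**

Fish transport between two habitats has been formulated as an impulse control problem in which growth is driven by a latent Wright-Fisher variable and decisions depend on body weight alone. The paper introducing this problem asserts that an optimal strategy exists. We determine how far the assertion holds. With at most three transport dates, an optimal bang-bang strategy always exists. With any number of dates from four on, there may be no optimal strategy. The counterexample works for all admissible growth parameters, provided that mortality is no lower in the receiving habitat and the unit cost is below the survival probability there over the season. Only the dates and a smooth initial density have to be chosen. In this example, the best strategy using $n$ weight classes misses the optimal value by an amount of exact order $n^{-1/2}$. The matching upper bound holds for every schedule and every initial density of bounded variation in weight. The cause is that fish stop growing in finite time and then show the same weight at every later date.

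## 1. Introduction

### 1.1 Problem background

A manager who moves fish from one habitat to another can weigh them but cannot see how fast they are growing. Yoshioka et al. [1] modelled this situation with a latent Wright-Fisher driver. At each of $J$ prescribed dates, a weight-dependent fraction of the population is transported. They asserted that an optimal strategy exists [1, Remark 2], derived a bang-bang optimality condition, and solved it by iteration. In their computations with $J=6$, the transported weights at each date formed an interval or the empty set. Regularity of the governing equations was left open.

The existence assertion rests on the admissible set being bounded, closed and convex. However, the objective contains products of the controls at different dates, so its weak continuity has to be examined. The question has practical content. Without an optimizer, sorting the fish into finer weight classes improves the result indefinitely, and one wants to know at what rate.

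### 1.2 Mathematical background

Loss of optimizers through oscillation, called chattering, is classical in optimal control [2] and in control through the coefficients of a PDE [3]. The present problem is a team problem, because the decision at one date does not use earlier observations. General existence theorems for teams and games assume that the joint law of the observations is absolutely continuous with respect to a product measure [4-6]. Yüksel [6] also shows by example that existence can fail under weaker conditions.

That assumption fails here. The driver is absorbed in finite time, so a positive fraction of fish have the same weight at several dates. Correspondingly, mass-conserving solutions of Wright-Fisher equations carry a singular part on the absorbing boundary [7]. The general theory does not decide whether this singularity destroys optimizers in a given model.

Our proofs use Young's relaxation [2], the hitting-time transform of Bessel processes [8], and a semigroup estimate of Wei [9]. One step excludes sharp interfaces for a Riesz-type interaction. It is related to the separation of phases in the two-phase fractional obstacle problem [10], although we prove it directly.

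### 1.3 Objective and contribution

Our objective is to settle the existence question for the partial-information problem of [1]. The results are as follows.

- For $J\le3$, an optimal bang-bang strategy exists for all admissible data (**Proposition 1**).
- For every $J$, strategies with $n$ weight classes come within $O(n^{-1/2})$ of the optimal value if the initial density has bounded variation in weight (**Proposition 2**).
- For every $J\ge4$, under two inequalities on mortality and cost, there are closely spaced dates and a smooth initial density for which no optimal strategy exists. In this example the rate $n^{-1/2}$ cannot be improved (**Proposition 3**).

The threshold has the following origin. Fish that are about to stop growing couple the controls at nearby weights through a kernel of order $|x|^{-1/2}$. With up to three dates, this coupling never favours mixing two competing schedules. With four dates it can favour mixing "transport at dates 1 and 2" with "transport at dates 3 and 4" on arbitrarily fine weight scales. To our knowledge, neither the threshold nor the rate was known.

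## 2. Mathematical model

### 2.1 Stochastic growth dynamics

Let $W$ be the logarithm of body weight, and let $Y=1-Z$, where $Z$ is the latent variable of [1]. In habitat $i\in\{1,2\}$,

$$dW_t=r_iY_t\,dt,\qquad dY_t=-D_iY_t\,dt+\sigma_i\sqrt{Y_t(1-Y_t)}\,dB_t, \tag{1}$$

with $r_i,\sigma_i>0$ and $2D_i\ge\sigma_i^2$. The process $Y$ never reaches $1$ and is absorbed at $0$ at a finite time $\zeta$ [1, Proposition 1]. We call a fish *growing* before $\zeta$ and *mature* afterwards.

The two lemmas below hold in either habitat, so we drop the index. Set

$$A_t=r\int_0^tY_s\,ds,\qquad \beta=2D/\sigma^2,\qquad \mu(dy)=(1-y)^{\beta-1}dy.$$

**Lemma 1** *For each $t>0$ there is $k_t\in C^\infty([0,1]\times\mathbb R\times[0,1])$ such that, for $0<y<1$,*

$$\mathbb P_y(A_t\in dx,\ Y_t\in dy',\ \zeta>t)=y\,k_t(y,x,y')\,dx\,\mu(dy'). \tag{2}$$

*The function $k_t$ is positive if $0<x<rt$ and zero otherwise. It and its derivatives are bounded locally uniformly in $t>0$.*

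**(Proof of Lemma 1)**

Tilt $\mathbb P_y$ by the martingale $e^{Dt}Y_t/y$. Then $Y$ becomes a Jacobi diffusion with generator

$$\mathcal J=\tfrac12\sigma^2y(1-y)\partial_y^2+\big(\sigma^2(1-y)-Dy\big)\partial_y .$$

This operator is self-adjoint in $L^2(\tilde\mu)$, where $\tilde\mu=y\mu$. Its eigenfunctions are the orthonormal Jacobi polynomials $e_n$, with eigenvalues $-\sigma^2n(n+\beta+1)/2$.

Let $\mathcal H^s$ have the norm $\|f\|_s^2=\sum_n(1+n)^{2s}|\langle f,e_n\rangle|^2$, and write $\|\cdot\|=\|\cdot\|_0$. By the three-term recurrence, multiplication by $y$ is bounded on every $\mathcal H^s$. The supremum norms of $e_n$ and of each of its derivatives grow polynomially in $n$ [11]. Hence $\mathcal H^s\subset L^\infty$ for large $s$, and interpolation gives $\mathcal H^1\subset L^{p}(\tilde\mu)$ for some $p>2$.

We first prove a resolvent bound. For $\xi,\lambda\in\mathbb R$, put $g=(\mathcal J+i\xi r(y-\lambda))f$ and $M=\|f\|+\|g\|$. Pairing $g$ with $f$ gives $\|f\|_1\le CM$. Pairing it with $(y-\lambda)f$ then gives

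$$|\xi|\,\|(y-\lambda)f\|^2\le C(1+|\lambda|)M^2 .$$

If $|\lambda|\ge2$, this yields $\|f\|\le C|\xi|^{-1/2}M$. If $|\lambda|<2$, split the interval at $|y-\lambda|=|\xi|^{-1/4}$ and use the $L^p$ bound on the short part. In both cases $\|f\|\le C|\xi|^{-\epsilon}M$ for some fixed $\epsilon>0$. Thus $\|g\|\ge c_1|\xi|^\epsilon\|f\|$ for large $|\xi|$, uniformly in $\lambda$.

Wei's theorem [9, Theorem 1.3] states that an m-accretive operator $\mathcal B$ on a Hilbert space satisfies $\|e^{-t\mathcal B}\|\le e^{\pi/2-t\Psi}$, where

$$\Psi=\inf\{\|(\mathcal B-i\lambda)f\|:\ \lambda\in\mathbb R,\ \|f\|=1\}.$$

Therefore $S_\xi(t)=e^{t(\mathcal J+i\xi ry)}$ has norm at most $e^{\pi/2-c_1t|\xi|^\epsilon}$ for large $|\xi|$.

For $t\le(1+|\xi|)^{-1}$, Duhamel's formula gives $\|S_\xi(t)\|_{\mathcal H^s\to\mathcal H^{s+1}}\le C_st^{-1/2}$. Placing $m$ such short steps at each end of $[0,t]$, we see that $\|S_\xi(t)\|_{\mathcal H^{-m}\to\mathcal H^m}$ decays faster than any power of $|\xi|$, for every $m$.

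By the Feynman-Kac formula and Fourier inversion, the tilted law of $(A_t,Y_t)$ therefore has a smooth density $\tilde k_t(y,x,y')$ with respect to $dx\,\tilde\mu(dy')$. It is symmetric in $y$ and $y'$. Undoing the tilt gives (2) with $k_t=e^{-Dt}\tilde k_t$.

It remains to prove positivity. The diffusion follows any continuous path in $(0,1)$ closely with positive probability. So the open set $\{\tilde k_s(y,\cdot,\cdot)>0\}$ is dense in $(0,rs)\times(0,1)$. A short first step extends this to $y\in\{0,1\}$. By symmetry,

$$\tilde k_t(y,x,y')=\iint\tilde k_{t/2}(y,x_1,y'')\,\tilde k_{t/2}(y',x-x_1,y'')\,dx_1\,\tilde\mu(dy'').$$

If $0<x<rt$, the two factors are positive on dense open subsets of a common rectangle. Hence the integral is positive. □

Lemma 1 and the Markov property give three facts, uniformly in $y$.

- **(F1)** $\mathbb P_y(\zeta>t)\le C_ty$.
- **(F2)** For $t\le s\le\infty$, the law of $A_s$ on $\{\zeta>t\}$ has a bounded density. Since $A_s>rt$ forces $\zeta>t$, the variable $A_s$ has a bounded density on $(rt,\infty)$.
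- **(F3)** If $\Xi$ is a bounded function of the path after time $t$, then $\mathbb E_{w,y}[\Xi;\zeta>t]$ is Lipschitz in $w$.

Next we isolate the singularity caused by maturation. Let $d=\sigma^2/(2r)$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function of order $\beta-1$. Set

$$\mathcal G=d\big((1-y)\partial_y^2-\beta\partial_y\big),\qquad K(x)=d\sum_{n\ge1}e^{-dj_n^2|x|/4}.$$

**Lemma 2** *For $\psi\in C^2[0,1]$, the measure $\int\mathbb P_y(A_\zeta\in dx)\psi(y)\mu(dy)$ has on $(0,\infty)$ the density*

$$\psi(0)K(x)+B_\psi(x),\qquad B_\psi(x)=-\int(\mathcal G\psi)(y)\,\mathbb P_y(A_\zeta>x)\,\mu(dy). \tag{3}$$

*The supremum, $L^1$ norm and total variation of $B_\psi$ are at most $C\|\psi\|_{C^2}$.*

**(Proof of Lemma 2)**

The generator of $Y$ is $ry\mathcal G$. By Itô's formula, $h_s(y)=\mathbb E_ye^{-sA_\zeta}$ is the bounded solution of $\mathcal Gh_s=sh_s$ with $h_s(0)=1$. As in [8], with $z=2\sqrt{s/d}$,

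$$h_s(y)=(1-y)^{(1-\beta)/2}\,I_{\beta-1}\big(z\sqrt{1-y}\big)\big/I_{\beta-1}(z).$$

The partial fraction expansion for Bessel functions [12, §15.41] gives

$$\int h_s\,d\mu=\frac{2I_\beta(z)}{zI_{\beta-1}(z)}=\sum_n\frac{4}{z^2+j_n^2}=\int_0^\infty e^{-sx}K(x)\,dx .$$

Since $\mathcal Gf=d(1-y)^{1-\beta}((1-y)^\beta f')'$, Green's identity gives

$$\int\psi h_s\,d\mu=\psi(0)\int h_s\,d\mu-\int\frac{1-h_s}{s}\,\mathcal G\psi\,d\mu .$$

This is the Laplace transform of (3). The bounds hold because $\mathbb P_y(A_\zeta>x)$ is monotone in $x$ and has integral $ry/D$. □

Since $j_n\asymp n$, the kernel $K$ decreases exponentially in $|x|$ and satisfies

$$K(x)\asymp|x|^{-1/2}\ \ (|x|\le1),\qquad |xK'(x)|\le CK(x/2),\qquad \widehat K(\xi)\asymp(1+|\xi|)^{-1/2}. \tag{4}$$

This gives a fourth fact.

- **(F4)** For bounded $g$, the convolution $K*g$ is Hölder continuous of order $1/2$. If $\vartheta$ is bounded and Lipschitz, then $K*(\vartheta g)-\vartheta\,(K*g)$ is Lipschitz. Both statements also hold for $K$ restricted to a half-line.

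### 2.2 Objective function and its relaxation

The data are as in [1]: mortality rates $R_i>0$, a unit cost $c>0$, a cap $0<U<1$, dates $0<\tau_1<\dots<\tau_J<T$, and a target range $\omega=(w_-,w_+)$. The initial density $f_0(w,y)\ge0$ in habitat 1 is integrable on $\mathbb R\times(0,1)$ and has bounded support. All weights then remain bounded, so we do not truncate the domain.

The population is the law of (1), including the mature fish, as mass conservation in [1] requires. From now on, unindexed growth parameters refer to habitat 1.

Let $\mathbb E$ denote integration over paths in habitat 1, started from $f_0$, without transport or mortality. Write $W^j=W_{\tau_j}$ and $Y^j=Y_{\tau_j}$. Transport at date $j$ yields the gain

$$g_j(w,y)=e^{-R_1\tau_j}\Big(e^{-R_2(T-\tau_j)}\,\mathbb P^{(2)}_{w,y}(W_{T-\tau_j}\in\omega)-c\Big),$$

where $\mathbb P^{(2)}$ refers to habitat 2. A control is a measurable map $u:\mathbb R\to[0,U]^J$. The objective function of [1, (20)] equals a constant minus

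$$F(u)=\mathbb E\sum_{j=1}^J g_j(W^j,Y^j)\,u_j(W^j)\prod_{i<j}\big(1-u_i(W^i)\big). \tag{5}$$

Let $V=\sup F$. Let $V_n$ be the supremum over controls that are constant on each interval of some partition of $\mathbb R$ into at most $n$ intervals.

We call $v\in\{0,U\}^J$ a *pattern*, and a control *pure* if its values are patterns. Since $F$ is affine in each $u_j$, the value $V_n$ is also the supremum over pure controls with at most $n$ intervals.

Set $\gamma_j(w)=g_j(w,0)$. A mature fish of weight $w$ that is present at date $j$ yields, under the schedule $v$, the gain $\Gamma_j(w,v)$ defined by

$$\Gamma_j=\gamma_jv_j+(1-v_j)\Gamma_{j+1},\qquad \Gamma_{J+1}=0. \tag{6}$$

A *relaxed control* $\nu$ measurably assigns to each $w$ a probability $\nu_w$ on patterns. We write $[v]$ for the point mass at $v$. Let $\bar u_j(w)$ and $\bar\Gamma_j(w)$ be the $\nu_w$-averages of $v_j$ and $\Gamma_j(w,v)$.

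Let $\kappa$ be the first $j$ with $Y^j=0$, with $\kappa=J+1$ if there is none. Define

$$\mathcal F(\nu)=\mathbb E\Big[\sum_{j<\kappa}\Pi_j\,\bar u_j(W^j)g_j(W^j,Y^j)+\Pi_\kappa\bar\Gamma_\kappa(W^\kappa)\Big],\qquad \Pi_j=\prod_{i<j}\big(1-\bar u_i(W^i)\big). \tag{7}$$

We identify an ordinary control $u$ with the product measures having means $u_j(w)$. Since $\Gamma_j$ is affine in each coordinate, (7) then reduces to (5).

**Lemma 3** *The functional $\mathcal F$ is weak-\* continuous, attains its maximum, and $\max\mathcal F=V$.*

**(Proof of Lemma 3)**

The variable $W^1$ has a density. By (F2), so does the next increment of a growing fish, conditionally on its past. Hence on $\{\kappa=k\}$ the vector $(W^1,\dots,W^{\min(k,J)})$ has a density.

Each term of (7) is therefore the integral of an $L^1$ function against a product of bounded factors, each affine in $\nu$ and each in a different variable. Approximating the $L^1$ function by finite sums of products proves continuity. The relaxed controls form a weak-\* compact set in which pure controls are dense [2]. □

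### 2.3 Hamiltonian and its regularity

Fix a relaxed control $\nu$. Let $G_j$ be the gain collected after date $j$, per fish left in habitat 1 at that date. Define densities by

$$\begin{aligned}
m_j(w,y)\,dw\,\mu(dy)&=\mathbb E[\Pi_j;\ W^j\in dw,\ Y^j\in dy,\ \kappa>j],\\
\alpha_j(w)\,dw&=\mathbb E[\Pi_j;\ W^j\in dw,\ \kappa=j],\\
\ell_j(w)\,dw&=\mathbb E[\Pi_j(g_j-G_j);\ W^j\in dw,\ \kappa>j].
\end{aligned}$$

Set $\rho_j(w)=m_j(w,0)$ and

$$H^\nu(w,v)=\sum_{j=1}^J\big(\ell_j(w)v_j+\alpha_j(w)\Gamma_j(w,v)\big).$$

Along a segment $\nu^s=\nu+s(\nu'-\nu)$, differentiation of (7) gives

$$\frac{d}{ds}\mathcal F(\nu^s)=\int\sum_vH^{\nu^s}(w,v)\,(\nu'_w-\nu_w)(v)\,dw. \tag{8}$$

Thus a relaxed maximizer is supported on the maximizers of $H^\nu(w,\cdot)$ for almost every $w$.

Conditioning on the path of $Y$ gives a formula that we use repeatedly. For a bounded path functional $\Xi$, the density of $\mathbb E[\Xi;W^j\in dw]$ is

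$$\int_0^1\mathbb E_y\big[f_0(w-A_{\tau_j},y)\,\Xi\big]\,dy,\qquad\text{with } W_0=w-A_{\tau_j}\text{ in }\Xi. \tag{9}$$

In particular, $\alpha_1$ does not depend on $\nu$. It inherits Lipschitz continuity or bounded variation in $w$ from $f_0$.

**Lemma 4** *The following hold with bounds independent of $\nu$.*

*(a) Each $m_j$ is smooth on $\mathbb R\times[0,1]$.*

*(b) For $i<j$, the law of $(W^i,W^j)$ on $\{\kappa>i+1\}$ has a bounded density. The density of $\mathbb E[\Pi_i;\ W^i\in dw,\ W^j\in dw',\ \kappa=i+1]$ is $\rho_i(w)K(w'-w)+O(1)$ for $w'>w$, and zero for $w'<w$.*

*(c) We have*

$$\begin{aligned}
\ell_j(w)&=\ell_j^0(w)-\rho_j(w)\int_0^\infty K(x)\,\bar\Gamma_{j+1}(w+x)\,dx,\\
\alpha_{j+1}(w)&=\alpha_{j+1}^0(w)-\rho_j(w)\int_0^\infty K(x)\,\bar u_j(w-x)\,dx .
\end{aligned} \tag{10}$$

*Here $\alpha^0_{j+1}$ is Lipschitz, while $\ell_j^0$ has bounded variation and is locally Lipschitz off $\{w_-,w_+\}$.*

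**(Proof of Lemma 4)**

For (a), apply (2) to the finite measure of fish left after the preceding date, or to $f_0$ if $j=1$.

The first claim of (b) follows from (a) and (F2). For the second, apply Lemma 2 with $\psi=m_i(w,\cdot)$ to the pair $(W^i,W_\zeta)$ on $\{\kappa>i\}$. Then subtract the part on $\{\kappa>i+1\}$, which has a bounded density by (F2).

For (c), write

$$\ell_j(w)=\int m_j(w,y)\big(g_j(w,y)-\mathbb E_{w,y}G_j\big)\,\mu(dy).$$

The function $g_j(\cdot,y)$ has variation at most $2$. By (F2) in habitat 2, it is locally Lipschitz off $\{w_-,w_+\}$, uniformly in $y$.

For a fish that matures before the next date, $G_j=\bar\Gamma_{j+1}(W_\zeta)$. By (F3), $\mathbb E_{w,y}G_j$ therefore differs from $\mathbb E_y\bar\Gamma_{j+1}(w+A_\zeta)$ by a Lipschitz function. Now apply Lemma 2. The term $B_{m_j(w,\cdot)}$ contributes a Lipschitz function, because it has bounded variation in $x$ and depends on $w$ in a Lipschitz way in $L^1$. This proves the first line of (10).

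The density $\alpha_{j+1}$ is the density of $\mathbb E[\Pi_{j+1};W_\zeta\in dw,\kappa>j]$ minus that of the same measure on $\{\kappa>j+1\}$. The latter is smooth by (a). By Lemma 2, the former equals

$$\int_0^\infty\big(1-\bar u_j(w-x)\big)\big(\rho_j(w-x)K(x)+B_{m_j(w-x,\cdot)}(x)\big)\,dx .$$

By (3), the $B$ term is an average over $y$ of convolutions of bounded functions with kernels of bounded variation, so it is Lipschitz. Fact (F4) now gives the second line of (10). □

### 2.4 Existence for at most three dates

For two patterns $p$ and $q$, write $\Delta$ for the value at $p$ minus the value at $q$. The quantity that decides whether they mix is

$$\Lambda(w;p,q)=\sum_{j<J}\rho_j(w)\,\Delta v_j\,\Delta\Gamma_{j+1}(w). \tag{11}$$

**Lemma 5** *If $\nu$ maximizes $\mathcal F$, then for almost every $w$ we have $\Lambda(w;p,q)\ge0$ for all $p,q$ in the support of $\nu_w$.*

**(Proof of Lemma 5)**

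Suppose not. Then there are $p,q$ and $\eta>0$, and sets $E$ of positive measure and arbitrarily small diameter $\delta$, on which $\nu_w(p),\nu_w(q)\ge\eta$ and $\Lambda\le-\eta$. We may assume that each $\gamma_j$ is constant on $E$.

The controls $\nu+s\mathbf 1_E([p]-[q])$ are admissible for $|s|\le\eta$. In (7), the coefficient of $s^2$ comes from fish that have two distinct weights in $E$. By Lemma 4(b), it equals

$$-\iint_{w,w'\in E,\ w<w'}\Lambda(w)K(w'-w)\,dw\,dw'+O(|E|^2)\ \ge\ \big(\tfrac12\eta K(\delta)-C\big)|E|^2 .$$

This is positive for small $\delta$, contradicting maximality at $s=0$. □

**Proposition 1** *If $J\le3$, then $F$ attains its supremum at a pure control.*

**(Proof of Proposition 1)**

Let $\nu$ maximize $\mathcal F$. Let $O_j$ be the set of $w$ such that $(w-r\tau_j,w)$ carries positive initial mass. Then $O_j\subset O_{j+1}$, and $W^j\in O_j$ almost surely. Since $\Pi_j\ge(1-U)^J$, Lemma 1 shows that $\rho_j>0$ on $O_j$ and $\rho_j=0$ elsewhere.

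Also $\alpha_j>0$ almost everywhere on $O_j$. Indeed, for $w\in O_j$ the density of growing fish at a time just before $\tau_j$ is positive near $(w,0)$. By (F1), such fish mature before $\tau_j$ with positive probability.

Fix a typical $w$ and take $p,q$ in the support of $\nu_w$. Define the stock of mature fish by

$$S_1=\alpha_1,\qquad S_{j+1}(v)=(1-v_j)S_j(v)+\alpha_{j+1}.$$

For each $j$, the Hamiltonian is the sum of a function of $(v_1,\dots,v_j)$, a function of $(v_{j+1},\dots,v_J)$, and the product $S_{j+1}\Gamma_{j+1}$. Both $p$ and $q$ maximize it. Exchanging their coordinates after $j$ therefore gives

$$\Delta S_{j+1}\,\Delta\Gamma_{j+1}\ge0. \tag{12}$$

We claim that

$$\Delta v_j\,\Delta\Gamma_{j+1}\le0\qquad\text{if } w\in O_j,\ j\le2,\ j<J. \tag{13}$$

By symmetry, assume $p_j=U$ and $q_j=0$. If $j=1$, then $\Delta S_2=-U\alpha_1<0$. If $j=2$, then

$$\Delta S_3\le(1-U)(\alpha_1+\alpha_2)-\big((1-U)\alpha_1+\alpha_2\big)=-U\alpha_2<0 .$$

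In both cases (12) gives (13).

Since $J\le3$, every term of (11) is nonpositive. By Lemma 5, every term vanishes. So on $O_j$ we have $\Delta v_j\Delta\Gamma_{j+1}=0$ for all pairs in the support, and hence $v_j$ and $\Gamma_{j+1}$ are uncorrelated under $\nu_w$.

Backward induction in (6) now gives $\bar\Gamma_j(w)=\Gamma_j(w,\bar u(w))$ on $O_j$. Therefore $F(\bar u)=\mathcal F(\nu)=V$. Finally, $F$ is affine in each coordinate, so we can replace $\bar u_1,\dots,\bar u_J$ one at a time by $\{0,U\}$-valued functions without decreasing $F$. □

### 2.5 Approximation by weight classes

**Proposition 2** *For any $J$, if $\int_0^1\operatorname{Var}_wf_0(\cdot,y)\,dy<\infty$, then $V-V_n\le Cn^{-1/2}$ for all $n\ge1$.*

**(Proof of Proposition 2)**

Divide a bounded interval containing all attainable weights into $n$ equal cells. Let $\nu$ be a relaxed maximizer and $\nu'$ its average over each cell.

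By Lemma 4(c) and (F4), every $H^{\nu^s}(\cdot,v)$ is within $Cn^{-1/2}$ of its cell averages in $L^1$. Since $\nu'-\nu$ has mean zero on each cell, (8) gives $\mathcal F(\nu')\ge V-Cn^{-1/2}$.

Draw one pattern for each cell from $\nu'$, independently. If the distinct weights of a fish at the $J$ dates lie in distinct cells, its expected gain is the integrand of (7) for $\nu'$. Every other fish has $0<W^{j+1}-W^j\le C/n$ for some $j$. By Lemma 4(b) and (4), these fish have mass $O(n^{-1/2})$. Some draw therefore achieves $V-Cn^{-1/2}$. □

## 3. Application: a problem with no optimal strategy

### 3.1 Target problem

**Proposition 3** *Fix $J\ge4$ and all data except the dates and $f_0$. Assume that $R_1\le R_2$ and $c<e^{-R_2T}$. There are arbitrarily small $\theta>0$, each with a nonnegative $f_0\in C_c^\infty(\mathbb R\times(0,1))$, such that the following hold for the dates $\tau_j=j\theta$.*

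*(a) No control attains $V$.*

*(b) There is $c_0>0$ such that $V-V_n\ge c_0n^{-1/2}$ for all $n\ge1$.*

The values $R_1=R_2=0.01$, $T=70$ and $c=0.2$ used in [1] satisfy the assumptions. The example can therefore keep the growth parameters, cap and target range of that paper.

The competing patterns are

$$p=(0,0,U,U,0,\dots,0),\qquad q=(U,U,0,0,0,\dots,0).$$

We arrange that these are the only useful patterns on a small interval of weights, that both must occur there, and that $\Lambda(\cdot\,;p,q)>0$.

### 3.2 Choice of the dates and the initial density

#### 3.2.1 A static problem

On $\omega$, the numbers $\gamma_j$ do not depend on $w$, and

$$\gamma_j=\gamma+\gamma'j\theta+O(\theta^2),\qquad \gamma=e^{-R_2T}-c>0,\qquad \gamma'=(R_2-R_1)e^{-R_2T}+cR_1>0 .$$

For small $\theta$ we have $\gamma<\gamma_j<1$ and $0\le\Gamma_j\le1$ there. Put $\gamma_*=\gamma U(2-U)$ and

$$\lambda_j=\begin{cases}\gamma_j-(U\gamma_2+\gamma_*)/2, & j=1,2,\\ (1-U)\gamma_j+(U\gamma_3-\gamma_*)/2, & j=3,4,\\ 2, & j>4.\end{cases}$$

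For a scalar $a$, define $\bar H_a(v)=a\Gamma_1(v)-\sum_j\lambda_jv_j$.

**Lemma 6** *There are $e_0,\eta\in(0,1)$ such that, for all small $\theta$ and $|a-1|\le\eta$,*

$$\bar H_a(v)\le\min\{\bar H_a(p),\bar H_a(q)\}-e_0\theta\qquad\text{for all patterns } v\ne p,q.$$

*Moreover, $\Delta\bar H_a=(a-1)\Delta\Gamma_1$ and $\Delta\Gamma_1\ge e_0\theta$.*

**(Proof of Lemma 6)**

Direct substitution gives $\bar H_1(p)=\bar H_1(q)=U\gamma_*$. The other four patterns that use exactly two of the first four dates, and no later date, have the value $U\gamma_*-U^2(\gamma_3-\gamma_2)/2$. This is lower by a positive multiple of $\theta$, up to $O(\theta^2)$. The values of $\Gamma_1$ on these six patterns differ by $O(\theta)$. Hence the margin persists for $|a-1|\le\eta$, with $\eta$ small and independent of $\theta$.

As $\theta\to0$, each of $\lambda_1,\dots,\lambda_4$ tends to $\lambda=\gamma(1-U)(1-U/2)$. In the limit, using an $i$-th date among the first four changes $\bar H_1$ by $U(\gamma(1-U)^{i-1}-\lambda)$. This is positive for $i\le2$ and negative for $i\ge3$. A date $j>4$ costs $2U$ and brings less than $aU$. So all remaining patterns lose by a margin independent of $\theta$.

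Finally, $\Delta\Gamma_1=U(\gamma_3-\gamma_1)+U(1-U)(\gamma_4-\gamma_2)$, which has order $\theta$ and is positive. □

#### 3.2.2 A fast cohort

The first cohort grows past the target range and produces the prices $\lambda_j$. Put

$$w_0=w_+-\theta,\qquad \mathcal N=\{|w-w_0|\le2Jr\theta\}.$$

Let $\varphi$ be a smooth probability density supported in $|y-1/2|\le1/(8J)$. Choose nonnegative $\psi_1,\dots,\psi_J\in C_c^\infty(\mathbb R)$ with sum $1$ on $[-3J,3J]$, such that $\psi_i(x)=1$ for $|x+i/2|\le1/5$. Set

$$f^{\rm fast}(w,y)=\varphi(y)\sum_{i=1}^JN_i\,\psi_i\Big(\frac{w-w_0}{r\theta}\Big).$$

In this sub-section, all densities refer to this cohort alone.

As $\theta\to0$, uniformly for $y\in\operatorname{supp}\varphi$, we have $A_{\tau_j}/(r\theta)\to jy$ in probability. By the Burkholder-Davis-Gundy inequality, $Y$ stays in $[1/4,3/4]$ up to time $J\theta$, except with probability $O(\theta^m)$ for every $m$.

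A fish with $Y\in[1/4,3/4]$ and weight within $O(\theta)$ of $w_+$ exceeds $w_+$ by time $T$ with probability $1-o(1)$. Along such paths, every $g_k$ equals $-c+o(1)$. Hence, uniformly in the control,

$$g_j-G_j=-c\prod_{k>j}\big(1-\bar u_k(W^k)\big)+o(1).$$

For the zero control, (9) gives $\ell_j(w_0)=-\sum_iM_{ji}N_i$, where the matrix $M$ tends to $c$ times the identity. We choose the $N_i$ so that

$$\ell_j(w_0)=-\lambda_j\qquad\text{for the zero control.} \tag{14}$$

For small $\theta$, all $N_i$ lie in a fixed interval $[N_-,N_+]\subset(0,\infty)$. By (9), every relaxed control then satisfies, on $\mathcal N$,

$$\ell_j\le-\tfrac12cN_-(1-U)^J,\qquad \alpha_j=O(\theta^2). \tag{15}$$

Next we make $\rho_3$ dominate $\rho_1$ and $\rho_2$. Set

$$\varrho(t)=\iint\varphi(y)\,y\,k_t(y,x,0)\,dx\,dy>0,\qquad \Theta(t)=\int\varphi(y)\,\mathbb P_y(\zeta\le t)\,dy .$$

For every control, on $\mathcal N$,

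$$(1-U)^JN_-\,\varrho(j\theta)\le\rho_j\le N_+\,\varrho(j\theta).$$

Apply Dynkin's formula to $e^{-y/\epsilon}$ and let $\epsilon\to0$. Using Lemma 1, we obtain $\Theta(t)=\frac{\sigma^2}{2}\int_0^t\varrho$.

Suppose that, for some $L$, we had $\varrho(3\theta)\le L(\varrho(\theta)+\varrho(2\theta))$ for all small $\theta$. Integration would give $\Theta(3\theta)\le5L\,\Theta(2\theta)$. Iterating would bound $\Theta(t)$ below by a power of $t$. This is impossible, because $\Theta(t)=O(t^m)$ for every $m$.

Consequently, there are arbitrarily small $\theta$ for which every relaxed control satisfies

$$U\gamma\rho_3\ge2(\rho_1+\rho_2)\qquad\text{on }\mathcal N. \tag{16}$$

Fix one such $\theta$. We take it small enough that the terms $\alpha_j\Gamma_j$ of this cohort contribute less than $e_0\eta\theta/8$ in total, and are negligible against the bound for $\ell_j$ in (15).

#### 3.2.3 An almost mature cohort

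Choose a nonnegative $a\in C_c^\infty(-2,2)$ with $|a-1|\le\eta$ on $[-1,1]$, such that

$$a=1+\eta\ \text{ for } |x|\le\tfrac14,\qquad a=1-\eta\ \text{ for } \tfrac12\le|x|\le1 .$$

Let $\varphi_\varepsilon\in C_c^\infty(0,\varepsilon)$ be a probability density. Write $a_\delta(w)=a((w-w_0)/\delta)$, and set

$$f_0=f^{\rm fast}+a_\delta(w)\varphi_\varepsilon(y),\qquad I=\{|w-w_0|\le\delta\},\qquad I'=\{|w-w_0|\le2\delta\}.$$

We require $I'\subset\omega$ and $2\delta\le Jr\theta$. A fish whose weight is in $I$ at one date then has its weight in $\mathcal N$ at every date.

**Lemma 7** *For sufficiently small $\delta$, and then sufficiently small $\varepsilon$, every relaxed control $\nu$ satisfies the following.*

*(i) On $\mathcal N\setminus I'$, the zero pattern is the unique maximizer of $H^\nu$.*

*(ii) If $\nu=[0]$ on $\mathcal N\setminus I'$, then $|H^\nu(w,v)-\bar H_{a_\delta(w)}(v)|<e_0\eta\theta/4$ on $I$ for all patterns $v$.*

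*(iii) On $I$, we have $\Lambda(w;p,q)\ge\Lambda_0$, where $\Lambda_0>0$ is independent of $\nu$.*

**(Proof of Lemma 7)**

For fixed $\nu$, all our densities are linear in $f_0$. Fix $\delta$ and let $\varepsilon\to0$. By (F1), both $\zeta$ and $A_\zeta$ tend to zero in probability for the second cohort. By (9) and (2), its contribution to $\alpha_1$ tends to $a_\delta$. Its contributions to $\ell_j$, $\rho_j$ and $\alpha_2,\dots,\alpha_J$ tend to zero. These limits are uniform in $w$ and $\nu$. With (15), this proves (i).

For (ii), compare the fast cohort's $\ell_j$ on $I$ with its value under the zero control. They differ only through fish that have a second, distinct weight in $I'$. By Lemma 4(b) and (4), the difference is $O(\delta^{1/2})$. Under the zero control, $\ell_j$ is continuous at $w_0$. Now (14), (15) and the choice of $\theta$ prove (ii).

For (iii), we have $\Delta v_3\Delta\Gamma_4=U^2\gamma_4$, and the terms of (11) with $j\ge4$ vanish. Therefore

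$$\Lambda\ge U(U\gamma\rho_3-\rho_1-\rho_2).$$

By (16), this is bounded below by a positive constant for small $\varepsilon$. □

The dates and $f_0$ are now fixed. Constants below may depend on them.

### 3.3 Non-existence

Let $\mathcal C$ be the class of relaxed controls with the following properties:

- $\nu=[0]$ on $\mathcal N\setminus I'$;
- $\nu=\chi[p]+(1-\chi)[q]$ on $I$, for some function $\chi$ with values in $[0,1]$;
- $\chi=1$ for $|w-w_0|\le\delta/4$, and $\chi=0$ for $\delta/2\le|w-w_0|\le\delta$.

We extend $\chi$ by zero outside $I$.

Any relaxed control can be moved into $\mathcal C$ in three steps. First set it to $[0]$ on $\mathcal N\setminus I'$. Then, on $I$, move all mass outside $\{p,q\}$ to $p$. Finally impose the prescribed values of $\chi$.

By (8) and Lemmas 6 and 7, each step strictly increases $\mathcal F$ unless it changes nothing almost everywhere. Hence every relaxed maximizer belongs to $\mathcal C$. The procedure also preserves purity and adds at most ten breakpoints.

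For any control equal to $\chi[p]+(1-\chi)[q]$ on $I$, we have on $I$

$$\bar u_j=q_j+\chi\Delta v_j,\qquad \bar\Gamma_j=\Gamma_j(q)+\chi\Delta\Gamma_j .$$

Substitute these into (10). The two one-sided integrals combine into a full convolution, and $\Phi=H^\nu(\cdot,p)-H^\nu(\cdot,q)$ takes the form

$$\Phi=b-\Lambda\,(K*\chi)\qquad\text{on } I_1=\{|w-w_0|\le3\delta/4\}. \tag{17}$$

Here $b$ is Lipschitz and $\Lambda\ge\Lambda_0$ is smooth, with bounds independent of the control. Weights outside $I$ contribute only to $b$, because $K'$ is integrable away from zero.

For $0<h\le\delta/4$, put

$$\chi^h(w)=\tfrac12\big(\chi(w+h)+\chi(w-h)\big),\qquad Q_\chi(h)=\int(1-\cos h\xi)\,\widehat K(\xi)\,|\widehat\chi(\xi)|^2\,d\xi .$$

For a control in $\mathcal C$, the function $\chi^h$ takes values in $[0,1]$ and is supported in $I_1$.

**Lemma 8** *For a relaxed maximizer, $\chi$ is not the indicator of a set.*

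**(Proof of Lemma 8)**

By (8), $\chi=1$ where $\Phi>0$ and $\chi=0$ where $\Phi<0$. Hence $\Phi\,(\chi^h-\chi)\le0$ almost everywhere on $I_1$.

Divide by $\Lambda$, and let $b_1$ be a compactly supported Lipschitz extension of $b/\Lambda$. Integrating and using Plancherel's theorem and (17), we get

$$Q_\chi(h)\le\int(1-\cos h\xi)\,|\widehat{b_1}|\,|\widehat\chi|\,d\xi .$$

The Cauchy-Schwarz inequality then gives

$$Q_\chi(h)\le\int(1-\cos h\xi)\,\frac{|\widehat{b_1}|^2}{\widehat K}\,d\xi .$$

Multiply by $h^{-5/2}$ and integrate over $(0,\delta/4)$. The integral of $(1-\cos h\xi)h^{-5/2}$ is at most $C|\xi|^{3/2}$, and it has this order for large $|\xi|$. By (4),

$$\int|\xi|\,|\widehat\chi|^2\,d\xi\le C+C\int(1+\xi^2)\,|\widehat{b_1}|^2\,d\xi<\infty. \tag{18}$$

We now use the familiar fact that a nonzero compactly supported indicator does not belong to $H^{1/2}(\mathbb R)$. Indeed, $\lceil\delta/h\rceil$ shifts by $h$ move $\chi$ off its support. If $\chi$ were an indicator, the triangle inequality would give

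$$\|\chi(\cdot+h)-\chi\|_{L^2}^2=\|\chi(\cdot+h)-\chi\|_{L^1}\ge c_1h$$

for small $h$. Then $\int_0^\infty h^{-2}\|\chi(\cdot+h)-\chi\|_{L^2}^2\,dh$ would diverge. This integral is a constant multiple of the left side of (18). □

**(Proof of Proposition 3(a))**

An optimal ordinary control would be a relaxed maximizer consisting of product measures. It would belong to $\mathcal C$, so it would be supported on $\{p,q\}$ on $I$. Since $p$ and $q$ differ in more than one coordinate, a product measure with this support is a point mass. Thus $\chi$ would be an indicator, contrary to Lemma 8. □

### 3.4 Lower bound for weight classes

**Lemma 9** *For $\nu\in\mathcal C$ and $0<h\le\delta/4$,*

$$Q_\chi(h)\le C\big(V-\mathcal F(\nu)+h\big).$$

**(Proof of Lemma 9)**

Replace $\chi$ by $\chi_s=\chi+s(\chi^h-\chi)$ for $0\le s\le1/4$, leaving the control unchanged outside $I$. By (8) and (17), the derivative of $\mathcal F$ in $s$ is

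$$\int\big(b-\Lambda\,(K*\chi_s)\big)(\chi^h-\chi)\,dw,$$

where $b$ and $\Lambda$ depend on $s$.

Extend $\sqrt\Lambda$ from $I$ to a smooth function $\vartheta$ on $\mathbb R$. We can take $\vartheta$ bounded above and away from zero, with bounded derivatives, uniformly in $s$ and $\nu$. Put $z=\vartheta\chi$.

The integral of $\chi^h-\chi$ against a Lipschitz function is $O(h)$. This applies to $b$ and, by (F4), to $\vartheta\,\big(\vartheta\,(K*\chi_s)-K*(\vartheta\chi_s)\big)$. Also $\vartheta\chi^h=z^h+O(h)$ uniformly. The derivative therefore equals

$$\begin{aligned}
&-\int(z^h-z)\,K*\big(z+s(z^h-z)\big)\,dw+O(h)\\
&\qquad=\frac1{2\pi}\int(1-\cos h\xi)\big(1-s(1-\cos h\xi)\big)\widehat K\,|\widehat z|^2\,d\xi+O(h)\ \ge\ \frac{Q_z(h)}{4\pi}-Ch .
\end{aligned}$$

By (4), $Q_z(h)\asymp\|z(\cdot+h)-z\|_{H^{-1/4}}^2$. Multiplication by $1/\vartheta$ is bounded on $H^{-1/4}$, so $Q_\chi(h)\le CQ_z(h)+Ch^2$. Integrating over $s$ and using $\mathcal F\le V$ completes the proof. □

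**(Proof of Proposition 3(b))**

Suppose the claim fails. Since $V-V_n$ is nonincreasing, there is a sequence $n\to\infty$ of pure controls, each with at most $n$ intervals, whose losses $\mathcal E_n$ satisfy $\mathcal E_n\sqrt n\to0$.

Move these controls into $\mathcal C$. The losses do not increase, and the associated indicators $\chi_n$ have at most $n+10$ jumps.

Take $h=1/X$ with $X\ge4/\delta$. Lemma 9 and the bound $\|\chi_n(\cdot+h)-\chi_n\|_{L^2}^2\le Cnh$ give

$$\int_{X\le|\xi|\le2X}|\widehat\chi_n|^2\,d\xi\le C\min\big\{\mathcal E_nX^{1/2}+X^{-1/2},\ n/X\big\}.$$

Sum over dyadic ranges, using the first bound below frequency $nX$ and the second above it. This yields

$$\int_{|\xi|\ge X}|\widehat\chi_n|^2\,d\xi\le C\big(\mathcal E_n\sqrt{nX}+X^{-1/2}\big).$$

Let $n\to\infty$ and then $X\to\infty$. Since the supports lie in $I$, the sequence $(\chi_n)$ is relatively compact in $L^2$. A subsequence converges in $L^2$ to an indicator.

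Along a further subsequence the controls converge weak-\*. By Lemma 3, the limit is a relaxed maximizer, and its function $\chi$ is this indicator. This contradicts Lemma 8. □

**Remark 1** The optimality condition [1, (44)] compares changes at one date at a time. By Lemmas 6 and 7, every pure control in $\mathcal C$ satisfies it strictly on $I$, however $p$ and $q$ are arranged in the unprescribed part of $I$. The condition therefore cannot detect the chattering.

**Remark 2** The failure is caused by maturation in finite time. If $(W^1,\dots,W^J)$ had a joint density, the argument of Lemma 3 would apply directly to (5) and give an optimal control for every $J$.

## 4. Conclusion

The existence assertion of [1] for weight-based transport holds for all admissible data when there are at most three dates, and it fails in general for every larger number of dates. In the counterexample, reaching accuracy $\varepsilon$ requires a number of weight classes of order $\varepsilon^{-2}$. This order is sufficient for every schedule and every initial density of bounded variation in weight.

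The counterexample uses closely spaced dates and a designed initial density. We have not decided whether the particular six-date instance computed in [1] has an optimizer, although Proposition 2 applies to it. Conditions on the initial density that guarantee interval-shaped optimal strategies remain to be found.
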